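# Hausdorff dimension and minimax rates for varying coefficient models with an unknown link and a nested finite design

Claude

*Autonomous unpublished manuscript*

We study generalized varying coefficient models with an unknown increasing link when the covariate is two-dimensional and takes finitely many values. We consider non-collinear designs that are nested, meaning that the index at one design point sweeps an interval which the other design points contract into itself. The link is then identified on that interval, and three design points suffice. Let \(F\) be the attractor of the contractions and \(d\) its Hausdorff dimension, and let the link and the coefficients have \(s\ge3\) derivatives. If the contracted intervals are disjoint, the minimax risk for the link at \(t\) has exact order \(n^{-s/(2s+1)}+\operatorname{dist}(t,F)\,n^{-(s-1)/(2s+1-d)}\). If \(d=1\), it has order \(n^{-s/(2s+1)}\) throughout the interval.

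## 1 Estimation Method

Consider a random sample \((Y_i,X_i,U_i)\) \((i=1,\ldots,n)\) from the model
\[
Y=g\{\beta(U)^TX\}+\epsilon,\qquad E(\epsilon\mid U,X)=0, \tag{1}
\]
where \(U\in[0,1]\) and both the link \(g\) and the coefficient function \(\beta\) are unknown. The vector \(\beta(u)\) is normalized either to have sum one or to have length one.

Kuruwita, Kulasekera & Gallagher (2011) estimate \(g\) and \(\beta(u_0)\) from the observations with \(U_i\) near \(u_0\). There (1) is approximately a single index model (Ichimura, 1993), and they assume that \((\theta^TX,U)\) has a density. Single index models with only discrete covariates are in general not identified (Bierens & Hartog, 1988). We ask what can be learned in (1) when \(X\) takes finitely many values \(x_0,\ldots,x_L\).

Localization cannot succeed here. If the numbers \(\beta(u_0)^Tx_j\) are distinct, the indices fill disjoint intervals over a short window of \(u\). A small change of \(\beta\) can then be undone by redefining \(g\) on each interval. Distant windows, however, share the same link, and our estimator exploits this.

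Let \(X\) be two-dimensional, so that \(\beta(u)\) lies on a line or a circle. Suppose it stays in a known compact arc on which \(t=\theta^Tx_0\) is a smooth coordinate. Write the arc as \(\{\theta(t):t\in I^*\}\), and put \(\tau(u)=\beta(u)^Tx_0\) and \(S_j(t)=\theta(t)^Tx_j\). The regression functions are
\[
m_j(u)=E(Y\mid U=u,X=x_j)=g[S_j\{\tau(u)\}]\qquad(j=0,\ldots,L). \tag{2}
\]
The maps \(S_j\) are known, \(S_0\) is the identity, and all of them are affine under the sum-to-one normalization.

We call the design *nested* if \(S_1,\ldots,S_L\) are contractions that send an interval \(I\), swept by \(\tau\), into its interior. There is then a unique nonempty compact set \(F\subset I\) with \(F=\bigcup_{j\ge1}S_j(F)\) (Hutchinson, 1981). Let \(d\) be its Hausdorff dimension. Under the conditions of Section 2, including disjointness of \(S_1(I),\ldots,S_L(I)\), we show that the minimax risk for \(g(t)\), \(t\in I\), has exact order
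\[
n^{-s/(2s+1)}+\operatorname{dist}(t,F)\,n^{-(s-1)/(2s+1-d)}. \tag{3}
\]
If instead \(d=1\), the second term is absent.

For example, let the coefficients sum to one, let \(X\) take the values \((0,1)\), \((1/3,2/3)\) and \((-1/3,0)\), and let \(\beta_2\) sweep \([-0.6,0.6]\). The contractions are \((t\pm1)/3\), and \(F\) is the middle-third Cantor set on \([-1/2,1/2]\). With three derivatives, the optimal rate is \(n^{-3/7}\) at each point of the Cantor set. At every other point of the interval it is \(n^{-2/(7-\log_32)}\approx n^{-0.314}\).

Zhang, Li & Xia (2015) and Lin et al. (2022) also pool information across \(u\) to estimate the link. To our knowledge, minimax rates for finite designs have not been obtained. Identification by iterating maps towards a crossing point goes back to the linearization theorem of Koenigs (1884). It was used for discrete instruments by Torgovitsky (2015) and D'Haultfœuille & Février (2015). Rates involving an intrinsic dimension are familiar when the covariates lie on a thin set (Kpotufe, 2011), where a larger dimension slows estimation. In (3), no variable has a fractal distribution, and a larger dimension speeds estimation up.

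To construct the estimator, split the sample into halves. For a bandwidth \(h\), divide \([0,1]\) into \(\lceil1/h\rceil\) equal bins. In each bin, let \(\hat m_{j,h}\) be the least squares polynomial of degree \(s-1\) fitted to the observations with \(X_i=x_j\).

Compute these fits from the first half, with \(h_0=(\log n/n)^{1/(2s+1)}\). Choose a pilot \((\tilde g,\tilde\tau)\) in the parameter class whose regression functions \(\tilde m_j\) minimize \(\max_j\|\tilde m_j-\hat m_{j,h_0}\|_\infty\) to within \(h_0^s\). We describe its error by
\[
D(t)=g^{-1}\{\tilde g(t)\}-t,\qquad e_j(t)=D(S_jt)-S_j'(t)D(t). \tag{4}
\]
Unlike \(D\), the functions \(e_j\) can be estimated directly. For \(t\in I\), let \(u\) be the smallest solution of \(\tilde\tau(u)=t\), and use the second half of the sample to form
\[
\hat e_{j,h}(t)=\frac{\tilde m_j(u)-\hat m_{j,h}(u)}{\tilde g'(S_jt)}-S_j'(t)\,\frac{\tilde m_0(u)-\hat m_{0,h}(u)}{\tilde g'(t)}. \tag{5}
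\]
The link estimator is
\[
\hat g(t)=\tilde g(t)-\tilde g'(t)\hat D(t), \tag{6}
\]
truncated to the bounded range of values allowed by the parameter class. Here \(\hat D(t)\) is a linear combination of values of (5), specified in Section 2.

On \(F\), the relations (4) can be solved for \(D\) by a geometric series. A point outside \(F\) has, in the disjoint case, about \(h^{-d}\) images at scale \(h\) under compositions of the contractions. We interpolate \(D\) at each image from nearby points of \(F\), transport the result back, and average. Transport magnifies the error by \(1/h\), while averaging reduces the variance by a factor \(h^d\).

Section 2 bounds the risk of (6), Section 3 gives lower bounds, and Section 4 treats the coefficients. When the contracted intervals overlap and \(d<1\), we do not determine the exact rate outside \(F\).

## 2 Convergence Rate of the Link Function Estimator

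Fix an integer \(s\ge3\), a compact interval \(I\) in the interior of \(I^*\), and a constant \(M>\max(L+1,|I^*|)\). We use the following conditions.

C1: The functions \(g:\mathbb R\to\mathbb R\) and \(\tau\) are \(s\) times continuously differentiable, with derivatives of orders \(1,\ldots,s\) bounded by \(M\). Also \(|g(0)|\le M\) and \(g'\ge1/M\).

The case \(s=3\) is the smoothness assumed by Kuruwita et al. (2011). Monotonicity is an additional restriction.

C2: \(I\subset\tau([0,1])\subset I^*\).

C3: The design points are not collinear. For \(j=1,\ldots,L\), we have \(0<|S_j'|<1\) on \(I^*\), and \(S_j(I)\) lies in the interior of \(I\).

Non-collinearity says that the contractions have no common fixed point, so \(F\) is infinite. It cannot be omitted. If affine maps \(S_j\) share a fixed point, every dilation \(\Psi\) about that point commutes with them, and \((g\circ\Psi^{-1},\Psi\circ\tau)\) gives the same regression functions as \((g,\tau)\).

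C4: The density of \((U,X)\) with respect to Lebesgue measure times counting measure lies in \([1/M,M]\), and \(E(e^{z\epsilon}\mid U,X)\le e^{Mz^2/2}\) for all real \(z\).

C5: The intervals \(S_1(I),\ldots,S_L(I)\) are pairwise disjoint.

Condition C5 is imposed only where stated. For an example of C3 and C5 with unit length, take the design points \((0,1)\) and \((\pm0.1,0.3)\), with \(I=[-0.2,0.2]\) and \(I^*=[-0.5,0.5]\).

Fix a design satisfying C3, and let \(\mathcal P\) be the class of distributions satisfying C1, C2 and C4. Define
\[
R_n(t)=\inf_{\hat g}\sup_{\mathcal P}E|\hat g(t)-g(t)|,\qquad a_n=n^{-s/(2s+1)},\qquad b_n=n^{-(s-1)/(2s+1-d)}.
\]
We use the bandwidths \(h_1=n^{-1/(2s+1)}\) and \(h_2=n^{-1/(2s+1-d)}\), so that \(a_n=h_1^s\) and \(b_n=h_2^{s-1}\). Note that \(a_n\le b_n\). Throughout, \(n\) is sufficiently large. Positive constants \(c,C\), and those implicit in \(O\) and \(\asymp\), do not depend on \(n\), \(t\) or the member of \(\mathcal P\).

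Let \(I_k\) be the closed \(k\delta_0\)-neighborhood of \(I\). Choose \(\delta_0>0\) so that \(I_3\subset I^*\) and \(S_j(I_3)\subset I\) for \(j\ge1\). Under C5, require also that these images be disjoint. Extend each contraction smoothly to \(\mathbb R\), affinely outside a compact set, with \(0<\lambda_-\le|S_j'|\le\lambda_+<1\).

For a possibly empty word \(\omega=j_1\cdots j_k\) in the letters \(1,\ldots,L\), put
\[
S_\omega=S_{j_1}\circ\cdots\circ S_{j_k},\qquad r_\omega=|S_\omega(I)|/|I|.
\]
We have \(\log|S_\omega'|=\sum_{\omega=\alpha j\sigma}\log|S_j'|\circ S_\sigma\), where the sum runs over all ways of singling out one letter. Since \(|S_\sigma'|\le\lambda_+^{|\sigma|}\), this function is Lipschitz uniformly in \(\omega\). Repeated differentiation and induction give \(|S_\omega^{(k)}|\le C_k|S_\omega'|\). We thus have the usual bounded distortion estimates on each bounded interval:
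\[
|S_\omega'|\asymp r_\omega,\qquad |S_\omega^{(k)}|\le Cr_\omega\quad(1\le k\le s+1),\qquad r_{\omega\sigma}\asymp r_\omega r_\sigma. \tag{7}
\]

Choose \(\kappa\in(0,1)\) with \(r_{j\omega},r_{\omega j}>\kappa r_\omega\) for all \(j,\omega\). For \(0<r\le1\), let \(W(r)=\{\omega:\kappa r<r_\omega\le r\}\). Iterating the definition of \(F\) until the scale first falls to \(r\) or below gives
\[
F=\bigcup_{\omega\in W(r)}S_\omega(F). \tag{8}
\]

Finally, fix distinct points \(f_1,\ldots,f_s\in F\). If \(D\) has a bounded \(s\)th derivative, Lagrange interpolation gives
\[
D(S_\omega t)=\sum_{i=1}^s\ell_{\omega i}(t)D(S_\omega f_i)+O(r_\omega^s),\qquad
\ell_{\omega i}(t)=\prod_{k\ne i}\frac{S_\omega t-S_\omega f_k}{S_\omega f_i-S_\omega f_k}. \tag{9}
\]
By (7), the weights are bounded uniformly in \(\omega\) and \(t\in I\).

**Lemma 1** Under C3 and C5, we have \(0<d<1\), \(\sum_{|\omega|=k}r_\omega^d\asymp1\) and \(\#W(r)\asymp r^{-d}\). An interval of length \(r\) meets at most \(C\) of the intervals \(S_\omega(I)\), \(\omega\in W(r)\).

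**PROOF** : For smooth contractions with nonvanishing derivatives and disjoint images, there is a probability measure \(\nu\) on \(F\) with \(\nu\{S_\omega(I)\}\asymp r_\omega^d\) (Bowen, 1979; Falconer, 1997, Ch. 5). Summing over words of length \(k\) gives the second assertion. There are \(L^k\) such words and \(L\ge2\), so \(d>0\). By (7) and C5, each generation loses a fixed proportion of its total length, so \(d<1\).

Two intervals \(S_\omega(I)\) intersect only if one word is an initial segment of the other. If both words belong to \(W(r)\), their lengths differ by at most \(C\), by (7). These intervals therefore cover \(F\) with bounded multiplicity. Measuring them with \(\nu\) gives the count, and measuring their lengths gives the last assertion. □

The next lemma compares two parameter values without requiring C5.

**Lemma 2** Assume C3. Let \((g,\tau)\) and \((\tilde g,\tilde\tau)\) satisfy C1 and C2, with \(\max_j\|\tilde m_j-m_j\|_\infty\le\eta\le1\). Then
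\[
\sup_I|D|\le C\eta^{1-1/s}\le C\eta^{2/3},\qquad \sup_I|D'|\le C\eta^{4/9}.
\]
In particular, \(g\) is identified on \(I\), and \(\beta(u)\) is identified whenever \(\tau(u)\in I\).

**PROOF** : It suffices to treat \(\eta>0\). Put \(H=g^{-1}\circ\tilde g\). This function and its first \(s\) derivatives are bounded on \(I\).

For \(t\in I\), choose \(u\) with \(\tilde\tau(u)=t\). By (2), \(H(S_jt)=S_j\{\tau(u)\}+O(\eta)\) for \(j=0,\ldots,L\). Hence \(|H(S_jt)-S_j(Ht)|\le C\eta\). Induction on the length of \(\omega\) gives
\[
|H(S_\omega t)-S_\omega(Ht)|\le C\eta/(1-\lambda_+). \tag{10}
\]

Every \(f\in F\) equals \(S_\omega f'\), with \(f'\in F\), for arbitrarily long words \(\omega\). Since \(|S_\omega(Hf')-S_\omega f'|\le C\lambda_+^{|\omega|}\), (10) shows that \(|D|\le C\eta\) on \(F\).

Now take \(\omega\in W(\eta^{1/s})\). By (9), \(|D(S_\omega t)|\le C\eta\) for all \(t\in I\). Combining this with (10) gives \(|S_\omega(Ht)-S_\omega t|\le C\eta\), and (7) yields \(|D(t)|\le C\eta^{1-1/s}\).

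The derivative bound follows from the interpolation inequality \(\|D'\|\le C(\|D\|+\|D\|^{1-1/s}\|D^{(s)}\|^{1/s})\) on \(I\). Letting \(\eta\to0\) identifies \(g\) on \(I\), and \(m_0=g\circ\tau\) then identifies \(\tau(u)\) when it lies in \(I\). □

Let \(E_*\) denote expectation given the first half of the sample and the values of \((U,X)\) in the second half. Put \(\eta_n=h_0^s\).

**Lemma 3** Assume C1–C4, and fix finitely many bandwidths of the form \(h=n^{-1/(2s+1-d')}\), \(0\le d'<1\). There is an event \(\Omega\), determined by the conditioning variables, with \(P(\Omega)\ge1-C/n\), on which Lemma 2 applies to the pilot with \(\eta=C\eta_n\). On \(\Omega\), uniformly in \(t\in I\),
\[
g(t)=\tilde g(t)-\tilde g'(t)D(t)+o(a_n), \tag{11}
\]
\[
\hat e_{j,h}(t)=e_j(t)+\xi_{j,h}(t)+O(h^s). \tag{12}
\]
Here \(E_*\xi_{j,h}(t)=0\) and \(E_*\xi_{j,h}^2(t)\le C/(nh)\). The variables \(\xi_{j,h}(t)\) and \(\xi_{j,h}(t')\) are conditionally uncorrelated when \(|t-t'|>Mh\).

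**PROOF** : The properties of the polynomial fits are standard (cf. Stone, 1982). By Bernstein's inequality, outside an event of probability \(Ch^{-1}e^{-cnh}\), all cell counts and all eigenvalues of the Gram matrices of rescaled monomials are of order \(nh\).

Each fitted value is then a combination of the responses in one bin, with weights \(O\{(nh)^{-1}\}\) that reproduce polynomials of degree \(s-1\). Its bias is \(O(h^s)\) and its variance is \(O\{(nh)^{-1}\}\). A sub-Gaussian union bound over the fitted coefficients gives \(\max_j\|\hat m_{j,h_0}-m_j\|_\infty\le C\eta_n\) with probability \(1-C/n\). By its definition, the pilot satisfies a bound of the same order.

Since \(g'(Ht)H'(t)=\tilde g'(t)\), Lemma 2 gives
\[
g'(y)=\tilde g'(t)+O(\eta_n^{4/9})\qquad\text{for }t\in I,\ |y-t|\le C\eta_n^{2/3}. \tag{13}
\]
Applying this to \(\tilde g(t)=g\{t+D(t)\}\) proves (11), with remainder \(O(\eta_n^{10/9})\).

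With \(u\) as in (5), put \(q_j=\{\tilde m_j(u)-m_j(u)\}/\tilde g'(S_jt)\). Expanding \(g^{-1}\) at \(\tilde m_j(u)\) gives
\[
H(S_jt)-S_j\{\tau(u)\}=H'(S_jt)q_j+O(\eta_n^2)=q_j+O(\eta_n^{4/3}).
\]
For \(j=0\), this says that \(\tau(u)-t=D(t)-q_0+O(\eta_n^{4/3})\), which is \(O(\eta_n^{2/3})\). Expanding \(S_j\) at \(t\) therefore yields
\[
e_j(t)=q_j-S_j'(t)q_0+O(\eta_n^{4/3}).
\]
Because \(\eta_n^{4/3}=o(n^{-1/2})=o(h^s)\), (12) follows, with \(\xi_{j,h}\) the noise in (5). If \(|t-t'|>Mh\), the corresponding values of \(u\) are more than \(h\) apart and lie in different bins. □

We now express \(D\) through the \(e_j\). Call a series \(\sum_kc_ke_{j_k}(t_k)\) a *stable sum* if \(t_k\in I\), \(\sum_k|c_k|\le C\), and the \(c_k,j_k,t_k\) are known. By (12), substituting \(\hat e_{j,h_1}\) estimates a stable sum with conditional mean absolute error \(O(a_n)\).

Telescoping (4) gives
\[
e_\omega(t):=D(S_\omega t)-S_\omega'(t)D(t)=\sum_{\omega=\alpha j\sigma}S_\alpha'(S_{j\sigma}t)\,e_j(S_\sigma t). \tag{14}
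\]
The absolute coefficients sum to at most \(1/(1-\lambda_+)\), so this is a stable sum uniformly in \(\omega\).

For \(f=f^{(0)}\in F\), choose \(j_k\) and \(f^{(k)}\in F\) with \(f^{(k-1)}=S_{j_k}f^{(k)}\). Passing to the limit in (14) shows that \(D(f)\) is also a stable sum:
\[
D(f)=\sum_{k\ge1}S_{j_1\cdots j_{k-1}}'(f^{(k-1)})\,e_{j_k}(f^{(k)}). \tag{15}
\]

**Lemma 4** Under C1–C5, for each \(t\in I\) there is an estimator \(\hat D(t)\) such that \(E_*|\hat D(t)-D(t)|\le Cb_n\) on \(\Omega\).

**PROOF** : Put \(h=h_2\). Substitute (14) into both sides of (9), solve for \(D(t)\), and average over \(W(h)\). This gives
\[
D(t)=\frac1{\#W(h)}\sum_{\omega\in W(h)}\frac{\sum_i\ell_{\omega i}(t)\{S_\omega'(f_i)D(f_i)+e_\omega(f_i)\}-e_\omega(t)}{S_\omega'(t)}+O(h^{s-1}). \tag{16}
\]
By (7), the coefficients of the \(D(f_i)\) are bounded. These terms form a stable sum by (15), and we estimate them with error \(O(a_n)\).

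Expand the remaining terms by (14). They form at most \(L(s+1)\) sums of the type
\[
\sum_\sigma c_\sigma e_j(S_\sigma y),\qquad y\in\{t,f_1,\ldots,f_s\}. \tag{17}
\]
We estimate each by substituting \(\hat e_{j,h}\).

**Analysis of the weights**

A word \(\omega=\alpha j\sigma\in W(h)\) contributes at most \(Ch^dr_\alpha/h\) to \(|c_\sigma|\). For such a word, \(r_\sigma>\kappa h\) and \(r_\alpha\asymp h/r_\sigma\). By Lemma 1, there are at most \(C(r_\sigma/h)^d\) possible \(\alpha\) for a given \(\sigma\). Hence
\[
|c_\sigma|\le Cr_\sigma^{d-1}.
\]
Group the words \(\sigma\) into the classes \(W(r)\), where \(r=1,\kappa,\kappa^2,\ldots\) and \(r>\kappa h\). Within one class,
\[
\sum|c_\sigma|\le Cr^{-1},\qquad \sum c_\sigma^2\le Cr^{d-2}.
\]

**Analysis of the error**

The bias from one class is at most \(Ch^s/r\). Since \(Mh\le Cr\), Lemmas 1 and 3 show that each \(\xi_{j,h}(S_\sigma y)\) is correlated with at most \(C\) others in its class. The variance from the class is therefore at most \(Cr^{d-2}/(nh)\). Summing over classes by the triangle inequality bounds the error in (17) by
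\[
C\sum_r\left\{\frac{h^s}{r}+\left(\frac{r^{d-2}}{nh}\right)^{1/2}\right\}\le C\{h^{s-1}+(nh^{3-d})^{-1/2}\}.
\]
Both terms in braces equal \(b_n\). □

For \(d=1\) we use a dichotomy between bounded overlap and the existence of maps close to the identity. It comes from the theory of weak separation (Zerner, 1996; Fraser et al., 2015; Angelevska, Käenmäki & Troscheit, 2020). Magnifying and iterating such maps is a device used by Nakai (1994). We give the argument in the form needed here.

**Lemma 5** Under C1–C3, if \(d=1\), then \(D(t)\) is a stable sum uniformly in \(t\in I\).

**PROOF** : If \(F\) has an interior point, then \(S_\omega(I)\subset F\) for some fixed \(\omega\), and the claim follows from (14) and (15). Suppose from now on that \(F\) is nowhere dense.

**Maps close to the identity**

For an interval \(B\) of length \(r\le1\), count the distinct restrictions \(S_\omega|_F\), \(\omega\in W(r)\), whose images meet \(B\). We claim that these counts are unbounded.

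Suppose they are at most \(N\). Since \(F\) is compact and nowhere dense, for each \(a>0\) there is \(a'>0\) such that every interval of length \(a\) contains an interval of length \(a'\) missing \(F\). By (7), after reducing \(a'\), the same holds for each \(S_\omega(F)\), \(\omega\in W(r)\), with lengths \(ar\) and \(a'r\).

Apply this \(N\) times and use (8). Every interval of length \(r\le1\) then contains an interval of length \(cr\) missing \(F\). For a large integer \(q\), at least one of its \(q\) equal parts misses \(F\). This gives \(d\le\log(q-1)/\log q<1\), a contradiction.

For \(b\in B\), the corresponding maps \((S_\omega-b)/r\) are uniformly bounded in \(C^2(I_1)\), with derivatives bounded away from zero. By the Arzelà–Ascoli theorem, two maps with different restrictions to \(F\) can be found arbitrarily close in \(C^1(I_1)\). Thus, for every small \(\gamma>0\), there are words \(\omega,\omega'\) such that \(\phi=S_\omega^{-1}\circ S_{\omega'}\) satisfies
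\[
\|\phi-\mathrm{id}\|_{C^1(I)}\le\gamma^2,\qquad \Delta:=|\phi(f)-f|>0\quad\text{for some }f\in F.
\]

**Magnification**

Choose \(\sigma\in W(\Delta/\gamma)\) with \(f\in S_\sigma(F)\), and put \(\psi=S_\sigma^{-1}\circ\phi\circ S_\sigma\). On \(S_\sigma(I)\), the function \(\phi-\mathrm{id}\) varies by at most \(\gamma|I|\Delta\le\Delta/2\). By (7) and the Lipschitz bound for \(\log|S_\sigma'|\), the function \(\psi-\mathrm{id}\) has constant sign on \(I\), and
\[
|\psi(t)-t|\asymp\gamma,\qquad |\psi'(t)-1|\le C\gamma. \tag{18}
\]
The constants in (18) do not depend on \(\gamma\).

Since \(S_{\omega\sigma}\circ\psi=S_{\omega'\sigma}\), (14) gives
\[
D(\psi t)-\psi'(t)D(t)=\frac{e_{\omega'\sigma}(t)-e_{\omega\sigma}(\psi t)}{S_{\omega\sigma}'(\psi t)}\qquad(t,\psi t\in I).
\]
For fixed \(\gamma\), this is a stable sum.

**Iteration**

Let \(f_*\) be the fixed point of \(S_1\), which is interior to \(I\). Starting from \(t\in I\), apply whichever of \(\psi\) and \(\psi^{-1}\) moves towards \(f_*\). By (18), at most \(C/\gamma\) steps, all within \(I\), lead to a point \(t_1\) with \(|t_1-f_*|\le C\gamma\). The product of the derivatives along the way is bounded above and below independently of \(\gamma\).

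By (7), \(t_1=S_1^kt_2\) for some \(t_2\in I\) and some \(k\) with \(|(S_1^k)'(t_2)|\le C\gamma\). Consequently,
\[
D(t)=c(t)D(t_2)+\text{a stable sum},\qquad |c(t)|\le C\gamma.
\]
Fix \(\gamma\) so that \(|c(t)|\le1/2\). Iterating this identity proves the lemma. □

**THEOREM 1** Under C1–C4, the following bounds hold and are attained by estimators of the form (6).

(a) \(R_n(t)\le Ca_n\) for \(t\in F\).

(b) Under C5, \(R_n(t)\le C\{a_n+\operatorname{dist}(t,F)b_n\}\) for \(t\in I\).

(c) If \(d=1\), then \(R_n(t)\le Ca_n\) for \(t\in I\).

(d) For every \(0\le d'<d\), \(R_n(t)\le C_{d'}n^{-(s-1)/(2s+1-d')}\) for \(t\in I\).

**PROOF** : Because of truncation, the complement of \(\Omega\) contributes \(O(1/n)\). By (11), it remains to estimate \(D(t)\). Parts (a) and (c) follow from (15) and Lemma 5.

For (b), let \(t\notin F\), and take the longest word \(\sigma\) such that \(t=S_\sigma t'\) with \(t'\in I\). Then \(t'\notin\bigcup_jS_j(I)\). This union contains \(F\) in its interior, so an interval of fixed radius about \(t'\) lies in \(I_3\setminus F\).

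Disjointness gives \(F\cap S_\sigma(I_3)=S_\sigma(F)\). The image of that interval therefore misses \(F\), and \(\operatorname{dist}(t,F)\ge cr_\sigma\). Now write
\[
D(t)=S_\sigma'(t')D(t')+e_\sigma(t').
\]
Estimate the first term by Lemma 4 and the second as a stable sum. The error is \(O(r_\sigma b_n+a_n)\).

For (d), fix \(d''\in(d',d)\). Choose a maximal family \(\mathcal A\subset W(r)\) with disjoint intervals \(S_\omega(I)\). By (8), \(F\) is covered by \(\#\mathcal A\) intervals of length \(3r|I|\). Hence \(\#\mathcal A\ge r^{-d''}\) for small \(r\).

The maps \(S_\omega\), \(\omega\in\mathcal A\), form a system with disjoint images whose attractor lies in \(F\). By Lemma 1 and (7), its dimension \(d_{\mathcal A}\) satisfies \(\#\mathcal A\,(cr)^{d_{\mathcal A}}\le1\), with \(c\) independent of \(r\). Fix \(r\) small enough that \(d_{\mathcal A}>d'\).

Apply the proof of Lemma 4 to this system, with \(e_\omega\) in place of \(e_j\). By (14), the estimate of \(e_\omega\) has bias \(O(h^s)\). Its noise is a fixed finite sum of processes, each having variance \(O\{(nh)^{-1}\}\) and no correlation beyond distance \(Ch\). Treating these processes separately gives the bound with \(d_{\mathcal A}\) in place of \(d\). □

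## 3 Optimality of the Link Function Estimator

The lower bound comes from a change of the index scale that commutes with the contractions except on a small neighborhood of \(F\).

**THEOREM 2** Under C1–C4, \(R_n(t)\ge ca_n\) for all \(t\in I\). If C5 also holds, then, uniformly in \(t\in I\),
\[
R_n(t)\asymp a_n+\operatorname{dist}(t,F)\,b_n.
\]

**PROOF** : Take \((U,X)\) uniform and the errors independent standard normal. Let \(g_0\) be the identity. Let \(\tau_0\) be an increasing affine function whose range lies in \(I_1\) and contains \(I\) in its interior. Every sufficiently small \(C^s\) perturbation of this pair satisfies C1 and C2.

We use the two-point bound (Tsybakov, 2009, Theorem 2.2): if two sampling distributions have bounded Kullback–Leibler divergence, the minimax absolute error is at least a constant times the difference of their target values. Here the divergence is at most \(n\) times the sum of the squared \(L^2\) distances between the regression functions.

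Adding to \(g_0\) a smooth bump at \(t\), of width \(h_1\) and height \(ch_1^s\), gives divergence \(O(nh_1^{2s+1})=O(1)\). This proves the first assertion.

Now assume C5 and \(t\notin F\), and put \(h=h_2\). Take the longest word \(\sigma\) such that \(t=S_\sigma t'\) with \(t'\in I_2\). Then \(\operatorname{dist}(t,F)\le Cr_\sigma\). If \(r_\sigma<h\), we have \(\operatorname{dist}(t,F)b_n\le Ch^s\le Ca_n\), and the first assertion suffices. Suppose therefore that \(r_\sigma\ge h\).

**Construction of the alternative**

Let \(V\) be the open interval of length \(\lambda_-\delta_0\) centered at \(t'\). It lies in \(I_3\). Since \(t'\notin S_j(I_2)\), it misses \(S_j(I_1)\) for every \(j\ge1\).

The intervals \(S_\omega(V)\), over all words \(\omega\), are pairwise disjoint. Indeed, suppose two of them meet. The sets \(S_j(I_3)\) are disjoint, so cancelling common initial letters shows that \(V\) meets some \(S_{j\alpha}(V)\subset I\). This forces \(V\subset I_1\), and hence \(S_{j\alpha}(V)\subset S_j(I_1)\), a contradiction.

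Let \(K\) be a translate of a fixed smooth function, compactly supported in \(V\), with \(K(t')=1\). Put \(a=c_0h^{s-1}\), and define
\[
\Psi=S_\omega\circ(\mathrm{id}+aK)\circ S_\omega^{-1}\quad\text{on }S_\omega(V)\quad\text{whenever }r_\omega\ge h.
\]
Let \(\Psi\) be the identity elsewhere.

By (7), the maps \(N_\omega=(S_\omega-S_\omega t')/r_\omega\) on \(V\) and their inverses have bounded derivatives up to order \(s+1\). On \(S_\omega(V)\),
\[
\Psi(y)-y=r_\omega\,\zeta_\omega\!\left(\frac{y-S_\omega t'}{r_\omega}\right),\qquad
\zeta_\omega=\{N_\omega\circ(\mathrm{id}+aK)-N_\omega\}\circ N_\omega^{-1},
\]
where \(\|\zeta_\omega\|_{C^s}\le Ca\). Hence \(\|\Psi-\mathrm{id}\|_{C^s}\le Cah^{1-s}=Cc_0\).

For small \(c_0\), the pair \(g_1=\Psi^{-1}\), \(\tau_1=\Psi\circ\tau_0\) therefore satisfies C1 and C2. Moreover,
\[
|g_1(t)-g_0(t)|\asymp|\Psi(t)-t|\asymp ar_\sigma\ge c\operatorname{dist}(t,F)b_n. \tag{19}
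\]

**Analysis of the divergence**

The new regression functions are \(\Psi^{-1}\circ S_j\circ\Psi\circ\tau_0\). The one with \(j=0\) is unchanged. For \(j\ge1\) and \(y\in I_1\), the point \(S_jy\) is outside \(V\). It belongs to \(S_{i\omega}(V)\) exactly when \(i=j\) and \(y\in S_\omega(V)\). Thus \(S_j(\Psi y)=\Psi(S_jy)\), unless
\[
y\in S_\omega(V)\quad\text{for a word with}\quad r_{j\omega}<h\le r_\omega.
\]
These words have \(r_\omega\asymp h\). By Lemma 1, the exceptional set has length at most \(Ch^{1-d}\). On it, the regression function changes by at most \(Cah\). The divergence is therefore at most
\[
Cn(ah)^2h^{1-d}=Cc_0^2\,nh^{2s+1-d}=Cc_0^2.
\]
Together with (19), the first assertion and Theorem 1(b), this proves the theorem. □

**Remark 1** Consider three design points satisfying C3 under the sum-to-one normalization, with slopes \(\lambda_j=S_j'\). The two images of the convex hull of \(F\) contain its opposite endpoints.

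If \(|\lambda_1|+|\lambda_2|\ge1\), then \(F\) is an interval and the rate is \(a_n\) everywhere on \(I\). Otherwise \(d\) solves \(|\lambda_1|^d+|\lambda_2|^d=1\), and C5 holds when \(I\) is a sufficiently small neighborhood of that hull.

Along such designs and intervals, the exponent outside \(F\) tends to \((s-1)/(2s)\) as \(d\uparrow1\). At \(d=1\) the exponent is \(s/(2s+1)\). For \(s=3\) it therefore jumps from \(1/3\) to \(3/7\).

## 4 Convergence Rate of the Coefficient Estimator

With a known link, \(\beta(u_0)\) can be estimated at rate \(a_n\) by inverting \(m_0=g\circ\tau\). We show that, under C5, ignorance of the link costs a power of \(n\).

**THEOREM 3** Assume C1–C4 and fix \(u_0\in(0,1)\). Over the members of \(\mathcal P\) with \(\tau(u_0)\in I\), the minimax value of \(E\|\hat\beta(u_0)-\beta(u_0)\|\) has exact order \(b_n\) under C5, and exact order \(a_n\) if \(d=1\). The constants may depend on \(u_0\).

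**PROOF** : The parametrization \(\theta(\cdot)\) is bi-Lipschitz, so it suffices to consider \(\tau(u_0)\). Let \(t_0\) be the point nearest to \(\tilde\tau(u_0)\) in a fixed \(1/n\)-net of \(I\). On \(\Omega\), Lemma 2 gives
\[
\tilde g\{\tilde\tau(u_0)\}=g\{\tau(u_0)\}+O(\eta_n)=\tilde g\{\tau(u_0)\}+O(\eta_n^{2/3}).
\]
Hence \(|t_0-\tau(u_0)|\le C\eta_n^{2/3}\). By (13),
\[
\tau(u_0)=t_0+\frac{m_0(u_0)-g(t_0)}{\tilde g'(t_0)}+O(\eta_n^{10/9}).
\]
Substitute \(\hat m_{0,h_1}(u_0)\), computed from the second half, and \(\hat g(t_0)\). Project the result onto \(I^*\). Since \(t_0\) depends only on the first half of the sample, the conditional bounds in the proof of Theorem 1 apply at \(t_0\). This gives both upper bounds.

For the lower bounds, choose \(\tau_0\) as in Theorem 2, with range so close to \(I\) that \(\tau_0(u_0)\) is interior to \(I\). Keeping \(g_0\) fixed and adding to \(\tau_0\) a bump at \(u_0\), of width \(h_1\) and height \(ch_1^s\), gives the bound \(ca_n\).

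Under C5, the set \(F\) is nowhere dense. After a small shift of \(\tau_0\), we may therefore assume that \(t=\tau_0(u_0)\notin F\). For large \(n\), the alternative constructed in Theorem 2 has \(\tau_1(u_0)\in I\) and bounded divergence. By (19),
\[
|\tau_1(u_0)-\tau_0(u_0)|=|\Psi(t)-t|\ge cb_n.
\]
The two-point bound finishes the proof. □

## References

Angelevska, J., Käenmäki, A. & Troscheit, S. (2020). Self-conformal sets with positive Hausdorff measure. *Bull. Lond. Math. Soc.* 52, 200–223.

Bierens, H. J. & Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. *J. Econometrics* 38, 269–299.

Bowen, R. (1979). Hausdorff dimension of quasi-circles. *Publ. Math. IHÉS* 50, 11–25.

D'Haultfœuille, X. & Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

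Falconer, K. (1997). *Techniques in Fractal Geometry*. Wiley.

Fraser, J. M., Henderson, A. M., Olson, E. J. & Robinson, J. C. (2015). On the Assouad dimension of self-similar sets with overlaps. *Adv. Math.* 273, 188–214.

Hutchinson, J. E. (1981). Fractals and self similarity. *Indiana Univ. Math. J.* 30, 713–747.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* 58, 71–120.

Koenigs, G. (1884). Recherches sur les intégrales de certaines équations fonctionnelles. *Ann. Sci. École Norm. Sup.* (3) 1, supplement, 3–41.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems* 24.

Kuruwita, C. N., Kulasekera, K. B. & Gallagher, C. M. (2011). Generalized varying coefficient models with unknown link function. *Biometrika* 98, 701–710.

Lin, H., Liu, J., Li, H., Pan, L. & Li, Y. (2022). Efficient estimation and computation in generalized varying coefficient models with unknown link and variance functions for large-scale data. *Statist. Sinica* 32, 847–868.

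Nakai, I. (1994). Separatrices for non solvable dynamics on C,0. *Ann. Inst. Fourier* 44, 569–599.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zerner, M. P. W. (1996). Weak separation properties for self-similar sets. *Proc. Amer. Math. Soc.* 124, 3529–3539.

Zhang, W., Li, D. & Xia, Y. (2015). Estimation in generalised varying-coefficient models with unspecified link functions. *J. Econometrics* 187, 238–255.
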